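\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{On a Short Proof of the Holomorphic Pseudo-Circulant SVD\\ on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Barbarino states that every rectangular matrix holomorphic on the unit circle is reduced by holomorphic para-unitary factors to a block-diagonal form, with one pseudo-circulant block for each set of multiplexed singular values. We give a short and elementary proof, with no assumption on the rank, the multiplicities or the zeros of the singular values. It rests on the classical analyticity of the eigenvalues of an analytic Hermitian matrix on the real line, and on the remark that a periodic analytic vector is a complex scalar function times a unit vector, both analytic and with the same period. The Smith form, the analytic SVD on the real line and the analysis of sign changes are not needed. The diagonal decompositions with complex and with real singular values are obtained as well.
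\end{abstract}

\section{Introduction}

The singular value decomposition (SVD) splits a narrowband multiple-input multiple-output channel into independent scalar channels. A broadband channel is described by a matrix of transfer functions, and one would like the factors to be transfer functions too. Polynomial SVD algorithms such as \cite{FMDC10} compute approximate factorizations of this kind, which raises the question of which exact ones exist \cite{WPBPM24,BN23,B24,WB25}.

Let $\mb A(z)$ be an $M\times N$ matrix that is holomorphic on the unit circle $S^1$, that is, on some annulus containing it. We identify it with the analytic $2\pi$-periodic matrix $\mb A(\Omega):=\mb A(e^{j\Omega})$ on the real line, where $j^2=-1$. The matrix $\mb A^P(z):=\mb A(1/\overline z)^H$ then corresponds to $\mb A(\Omega)^H$. A square matrix $\mb U(z)$ is \emph{para-unitary} if $\mb U(z)\mb U^P(z)=\mb I$, or equivalently if $\mb U(\Omega)$ is unitary for all real $\Omega$.

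Weiss et al.\ \cite{WPBPM24} and Barbarino and Noferini \cite{BN23} showed that $\mb A(\Omega)$ has an analytic SVD, with real singular values of either sign, whose period is a multiple of $2\pi$. In general the period cannot be $2\pi$ itself. The nonzero singular values fall into sets $\sigma_1,\dots,\sigma_k$ of functions with distinct squares such that
\begin{equation}\label{eq:multiplexed}
\sigma_i(\Omega+2\pi)=\sigma_{i+1}(\Omega)\quad(1\le i<k),\qquad \sigma_k(\Omega+2\pi)=\pm\sigma_1(\Omega).
\end{equation}
Such a set is called \emph{$k$-multiplexed} if the sign is $+$ and \emph{signed $k$-multiplexed} if it is $-$. In both cases the squares $\sigma_i^2$ are the $k$ distinct translates, by multiples of $2\pi$, of one eigenvalue of $\mb A(\Omega)^H\mb A(\Omega)$.

The period $2\pi$ is recovered if one accepts \emph{pseudo-circulant} blocks \cite{VM88} in the middle factor. These are the matrices
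\begin{equation}\label{eq:pc}
\big[\phi_{a-b}(z)\big]_{a,b=0}^{k-1},\qquad \phi_{m-k}(z)=z^{-1}\phi_m(z)\quad(0<m<k).
\end{equation}
Following the work on para-Hermitian matrices in \cite{WPPC18,BN23}, Barbarino \cite[Theorem 4]{B24} proved that
\begin{equation}\label{eq:main}
\mb A(z)=\mb U(z)\mb C(z)\mb V^P(z)
\end{equation}
with all factors holomorphic on $S^1$, where $\mb U(z)$, $\mb V(z)$ are para-unitary and $\mb C(z)$ is block diagonal, with a $k\times k$ pseudo-circulant block for each (signed) $k$-multiplexed set.

The proof in \cite{B24}, the only one we know of, starts from the analytic SVD on the real line \cite{BBMN91} and from periodic eigendecompositions of both $\mb A\mb A^P$ and $\mb A^P\mb A$. The latter are taken from \cite{BN23}, where they are derived in several stages from the Smith form over the ring of functions holomorphic on $S^1$. The two eigenbases are coupled by a unitary matrix, which is shown to be analytic. The signs in \eqref{eq:multiplexed} are then followed through the singular vectors and cancelled by phase factors, and a Fourier change of basis gives \eqref{eq:main}.

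Here we keep this last change of basis and replace all that precedes it. We first observe that a periodic analytic vector can be normalized without changing its period (Lemma~\ref{lem:unit}). This lets us run the textbook construction of the SVD: take a unit eigenvector $\mb v$ of $\mb A^H\mb A$ and write $\mb A\mb v=s\mb u$ with $\mb u$ a unit vector. We choose a single $\mb v$ for each multiplexed set, because its translates are automatically orthonormal. As $s$ is complex from the start, no sign appears, and repeated singular values need no separate treatment. The outcome is the complex diagonal decomposition of \cite[Theorem 3]{B24} (Theorem~\ref{th:complex}). From it we read off the real SVD of \cite[Theorem 2]{B24} (Corollary~\ref{cor:real}) and, independently, the decomposition \eqref{eq:main} (Theorem~\ref{th:main}).

The three statements, and the use of complex singular values to remove the signs, are those of \cite{B24}. The tools are also old. Finding a null vector, cancelling its zero, normalizing and deflating is Rellich's local method \cite{R69}; for global versions see \cite{W86} and \cite[Section 3.1]{BN23}. Over rings of power series, a complex diagonal form precedes the real one in \cite[Section 3]{PR}, and the textbook construction is used in \cite[Corollary 4.13]{G26}. Our contribution is to apply these tools to one multiplexed set at a time, each with its own period.

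\section{Periodicity of Eigenvalues and Null Vectors}

All functions of $\Omega$ below are analytic on $\mathbb R$, and complex valued unless stated otherwise. They form an integral domain, and we write $\cH_k$ for the subring of those admitting the period $2\pi k$. The words \emph{nonzero} and \emph{distinct} refer to elements of this domain, so a nonzero function may vanish at some points. The words \emph{unit}, \emph{orthogonal}, \emph{unitary} and \emph{Hermitian} are meant at every real $\Omega$.

The only result we need from perturbation theory is the following one, which involves neither eigenvectors nor periods.

\begin{theorem}[Analytic eigenvalues, \cite{R69}]\label{th:rellich}
If $\mb G(\Omega)$ is an $N\times N$ analytic Hermitian matrix on $\mathbb R$, then there are real-valued analytic functions $\mu_1,\dots,\mu_N$ on $\mathbb R$ with $\det(x\mb I-\mb G(\Omega))=\prod_{i=1}^N(x-\mu_i(\Omega))$.
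\end{theorem}

We recall the standard argument. Given $\Omega_0$, the Newton--Puiseux theorem provides $q\ge1$ such that the roots of $\det(x\mb I-\mb G(\Omega_0+t^q))$ are convergent series $\sum_h c_ht^h$. They are real on the rays $\arg t=0$ and $\arg t=\pi/q$, so both $c_h$ and $c_he^{j\pi h/q}$ are real, and $c_h=0$ unless $q$ divides $h$. The roots are thus analytic near $\Omega_0$. On overlapping intervals they agree up to order, so they can be glued along $\mathbb R$.

We call the functions $\mu_i$ the \emph{eigenvalues} of $\mb G$. If $\mb v,\mb v'$ are analytic eigenvectors for the eigenvalues $\lambda,\lambda'$, then $(\lambda-\lambda')\mb v^H\mb v'=0$. Since there are no zero divisors,
\begin{equation}\label{eq:orth}
\lambda\ne\lambda'\quad\Longrightarrow\quad \mb v^H\mb v'=0,
\end{equation}
including at the points where $\lambda$ and $\lambda'$ cross.

\subsection{Multiplexing and Cycles}

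Let $(Tf)(\Omega):=f(\Omega+2\pi)$. The shift $T$ respects sums, products and conjugate transposes. For a scalar, vector or matrix $f$ over $\cH_k$, we call the list $f,Tf,\dots,T^{k-1}f$ the \emph{$k$-cycle} of $f$. As $T$ permutes this list,
\begin{equation}\label{eq:sum}
f+Tf+\dots+T^{k-1}f\quad\text{is $2\pi$-periodic.}
\end{equation}

Suppose that $\mb G$ is Hermitian and $2\pi$-periodic. Then $T$ maps the finite set of its eigenvalues injectively into itself, and hence permutes it (compare \cite[Lemma 3.6]{BN23}). For each eigenvalue $\lambda$ there is therefore a least $k\ge1$ with $\lambda\in\cH_k$, and the $k$-cycle of $\lambda$ consists of distinct eigenvalues. We call it an \emph{orbit of length $k$}. For $\mb G=\mb A^H\mb A$, the nonzero orbits of length $k$ are the squares of the (signed) $k$-multiplexed sets \eqref{eq:multiplexed}.

\subsection{Periodic Unit Vectors}

The next lemma will supply the right singular vectors, the left singular vectors, and the columns that complete them to unitary matrices.

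\begin{lemma}\label{lem:unit}
Let $k,n\ge 1$.
\begin{itemize}
\item[(a)] Every nonzero $\mb x\in\cH_k^n$ can be written as $\mb x=s\mb u$, with $s\in\cH_k$ and a unit vector $\mb u\in\cH_k^n$.
\item[(b)] If $\mb B\in\cH_k^{n\times n}$ and $\det\mb B=0$ identically, then $\mb B\mb u=0$ for some unit vector $\mb u\in\cH_k^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $\mb x$ vanishes at finitely many points of $[0,2\pi k)$. List them as $\theta_1,\dots,\theta_d$, repeating each according to the least order of vanishing of the entries of $\mb x$ there. The function
\begin{equation}\label{eq:p}
p(\Omega):=\prod_{h=1}^d\big(e^{j\Omega/k}-e^{j\theta_h/k}\big)\in\cH_k
\end{equation}
has the same real zeros as $\mb x$, with the same orders. Thus $\mb y:=\mb x/p$ lies in $\cH_k^n$ and vanishes nowhere, so $\rho:=(\mb y^H\mb y)^{1/2}$ is positive and lies in $\cH_k$. Take $s:=\rho p$ and $\mb u:=\mb y/\rho$.

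(b) Solve $\mb B\mb x=0$ with $\mb x\ne0$ over the field of fractions of $\cH_k$, and clear denominators. Write $\mb x=s\mb u$ by (a), and cancel $s$.
\end{proof}

\section{Diagonal Complex Decomposition}

We now diagonalize $\mb A(\Omega)$ with factors made of cycles. The point is that removing a whole cycle from a $2\pi$-periodic matrix leaves a $2\pi$-periodic matrix, so the same step can be repeated.

\begin{theorem}\label{th:complex}
Let $\mb A\in\cH_1^{M\times N}$. There are integers $k_\nu\ge1$, nonzero scalars $s_\nu$ and vectors $\mb u_\nu,\mb v_\nu$ over $\cH_{k_\nu}$, for $\nu=1,\dots,R$ with $R\ge0$, such that
\[
\mb A(\Omega)=\mb U(\Omega)\mb S(\Omega)\mb V(\Omega)^H,
\]
where
\begin{itemize}
\item $\mb S$ is $M\times N$ and diagonal, and its diagonal lists the $k_\nu$-cycles of the $s_\nu$, followed by zeros;
\item $\mb U$ and $\mb V$ are unitary, and their columns list the $k_\nu$-cycles of the $\mb u_\nu$ and of the $\mb v_\nu$ respectively, followed by vectors over $\cH_1$;
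\item the $k_\nu$-cycles of the $|s_\nu|^2$ are the orbits of nonzero eigenvalues of $\mb A^H\mb A$, counted with multiplicity.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Right vectors.} We choose orthonormal eigenvectors of $\mb G:=\mb A^H\mb A$, one cycle at a time. Suppose that for each $l<\nu$ we have an eigenvalue $\lambda_l$ and an eigenvector $\mb v_l$ over $\cH_{k_l}$, and that the $k_l$-cycles of the $\mb v_l$ together form an orthonormal family. (For $\nu=1$ the family is empty.) The Hermitian matrix
\[
\mb G_\nu:=\mb G-\sum_{l<\nu}\ \sum_{i=0}^{k_l-1}T^i\big(\lambda_l\mb v_l\mb v_l^H\big)
\]
annihilates this family, and it is $2\pi$-periodic by \eqref{eq:sum}. If $\mb G_\nu\ne0$, Theorem~\ref{th:rellich} gives it a nonzero eigenvalue $\lambda_\nu$. Let $k_\nu$ be the length of its orbit. By Lemma~\ref{lem:unit}(b), there is a unit vector $\mb v_\nu$ over $\cH_{k_\nu}$ with $\mb G_\nu\mb v_\nu=\lambda_\nu\mb v_\nu$. The vectors $T^i\mb v_\nu$, $0\le i<k_\nu$, are eigenvectors of $\mb G_\nu$ for the distinct nonzero eigenvalues $T^i\lambda_\nu$. By \eqref{eq:orth} they are orthogonal to each other and to the earlier vectors. In particular $\mb G\mb v_\nu=\mb G_\nu\mb v_\nu=\lambda_\nu\mb v_\nu$, and we can continue.

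An orthonormal family has at most $N$ members, so we reach $\mb G_{R+1}=0$ for some $R$. This equation is a spectral decomposition of $\mb G$, so the chosen orbits list its nonzero eigenvalues with multiplicity.

\emph{Left vectors.} Since $\|\mb A\mb v_\nu\|^2=\lambda_\nu\ne0$, Lemma~\ref{lem:unit}(a) gives $\mb A\mb v_\nu=s_\nu\mb u_\nu$ over $\cH_{k_\nu}$, with $\mb u_\nu$ a unit vector and $|s_\nu|^2=\lambda_\nu$. Shifting this identity, we get $\mb A\mb v=s\mb u$ for each triple
\[
(s,\mb u,\mb v)=(T^is_\nu,\,T^i\mb u_\nu,\,T^i\mb v_\nu),\qquad 1\le\nu\le R,\quad 0\le i<k_\nu.
\]
For two triples with different indices, $\overline s s'\,\mb u^H\mb u'=\mb v^H\mb G\mb v'=0$. Cancelling $\overline ss'$ shows that the vectors $\mb u$ are orthonormal.

\emph{Completion.} The projection $\sum\mb u\mb u^H$ onto the span of the left vectors is $2\pi$-periodic by \eqref{eq:sum}. If there are fewer than $M$ of them, Lemma~\ref{lem:unit}(b) gives a unit vector over $\cH_1$ in its kernel. Append this vector and repeat until a unitary matrix $\mb U$ is obtained. Build $\mb V$ in the same way. The columns appended to $\mb V$ are annihilated by $\mb G$, because $\mb G_{R+1}=0$, and hence by $\mb A$. Therefore $\mb A\mb V=\mb U\mb S$.
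\end{proof}

\begin{example}\label{ex:1}
Put $\zeta:=e^{j\Omega/2}$, so that $z=\zeta^2$ and $T\zeta=-\zeta$, and let
\[
\mb A(z)=\begin{pmatrix}2&1+z\\0&1-z\end{pmatrix}.
\]
The eigenvalues $4\pm4\cos(\Omega/2)$ of $\mb A^H\mb A$ form one orbit of length $2$. For the first of them we may take
\[
\mb v_1=\frac1{\sqrt2}\begin{pmatrix}1\\ \zeta^{-1}\end{pmatrix},\qquad
\mb A\mb v_1=\frac1{\sqrt2}\begin{pmatrix}\zeta^{-1}+2+\zeta\\ \zeta^{-1}-\zeta\end{pmatrix}.
\]
The only zero of $\mb A\mb v_1$ in $[0,4\pi)$ is a simple one at $2\pi$. Hence $p=1+\zeta$, $s_1=\sqrt2(1+\zeta)$ and $\mb u_1=\frac12(\zeta^{-1}+1,\ \zeta^{-1}-1)^\top$, all of period $4\pi$. The real singular value $2\sqrt2\cos(\Omega/4)$ is signed $2$-multiplexed and has period $8\pi$, but the construction never meets it. \hfill$\triangle$
\end{example}

Signs arise only if we ask for a real diagonal. The following corollary is not used in the next section. It also recovers the link, found in \cite{WPBPM24}, between the sign and the parity of the number of zeros.

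\begin{corollary}\label{cor:real}
In the decomposition just constructed, let $d_\nu$ be the number of zeros of $s_\nu$ in $[0,2\pi k_\nu)$, counted with multiplicity. There are real-valued analytic functions $\sigma_\nu$ and analytic vectors $\widetilde{\mb v}_\nu$ with
\[
T^{k_\nu}\sigma_\nu=(-1)^{d_\nu}\sigma_\nu,\qquad T^{k_\nu}\widetilde{\mb v}_\nu=(-1)^{d_\nu}\widetilde{\mb v}_\nu,
\]
such that replacing each $T^is_\nu$ by $T^i\sigma_\nu$ and each $T^i\mb v_\nu$ by $T^i\widetilde{\mb v}_\nu$ gives $\mb A=\mb U\mb\Sigma\widetilde{\mb V}^H$, with $\mb\Sigma$ real diagonal, $\widetilde{\mb V}$ unitary and $\mb U$ unchanged.
\end{corollary}

\begin{proof}
Drop the index $\nu$. By \eqref{eq:p} we have $s=\rho p=\sigma\gamma$, where
\[
\sigma:=\rho\prod_{h=1}^d2\sin\frac{\Omega-\theta_h}{2k},\qquad
\gamma:=\prod_{h=1}^d je^{j(\Omega+\theta_h)/(2k)}.
\]
Here $\sigma$ is real, $|\gamma|=1$, and $T^k$ multiplies both by $(-1)^d$. With $\widetilde{\mb v}:=\overline\gamma\mb v$ we have $s\mb u\mb v^H=\sigma\mb u\widetilde{\mb v}^H$, and the same holds for the shifts.
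\end{proof}

If an orbit occurs several times, we may pick the same member $\lambda_\nu$ each time. The $\theta_h$ and $\rho$ are determined by $\lambda_\nu=\|\mb A\mb v_\nu\|^2$, so all copies then have the same $s_\nu$ and the same $\sigma_\nu$. Collecting the columns that belong to equal singular values puts Corollary~\ref{cor:real} and Theorem~\ref{th:complex} in the form of \cite[Theorems 2 and 3]{B24}.

\section{Block Pseudo-Circulant Decomposition}

It remains to turn cycles into $2\pi$-periodic blocks, for which we use the change of basis of \cite{BN23,B24}. Let
\[
\mb w_k(\Omega):=\frac1{\sqrt k}\big(1,e^{j\Omega/k},\dots,e^{j(k-1)\Omega/k}\big)^\top\in\cH_k^k,\qquad
\mb W_k:=[\mb w_k,T\mb w_k,\dots,T^{k-1}\mb w_k].
\]
The matrix $\mb W_k$ is unitary, being the product of $\diag(e^{ja\Omega/k})_{a=0}^{k-1}$ and the unitary Fourier matrix.

\begin{theorem}\label{th:main}
Every $M\times N$ matrix $\mb A(z)$ holomorphic on $S^1$ can be written as
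\[
\mb A(z)=\mb U(z)\mb C(z)\mb V^P(z),\qquad
\mb C(z)=\diag\big(\mb C_1(z),\dots,\mb C_R(z),\mb 0_{(M-r)\times(N-r)}\big),
\]
where all factors are holomorphic on $S^1$, the matrices $\mb U(z)$ and $\mb V(z)$ are para-unitary, $\mb C_\nu(z)$ is pseudo-circulant of size $k_\nu$, and $r=k_1+\dots+k_R$. The blocks $\mb C_\nu$ correspond one to one to the (signed) multiplexed sets of nonzero singular values of $\mb A$, counted with multiplicity. The $\nu$-th set has $k_\nu$ members, and their moduli are the singular values of $\mb C_\nu(e^{j\Omega})$.
\end{theorem}

\begin{proof}
For a vector $\mb u$ and a scalar $s$ over $\cH_k$, the matrices
\begin{align}
[\mb u,T\mb u,\dots,T^{k-1}\mb u]\,\mb W_k^H&=\sum_{i=0}^{k-1}T^i\big(\mb u\mb w_k^H\big),\label{eq:vectors}\\
\mb W_k\diag(s,Ts,\dots,T^{k-1}s)\,\mb W_k^H&=\sum_{i=0}^{k-1}T^i\big(s\,\mb w_k\mb w_k^H\big)\label{eq:block}
\end{align}
are $2\pi$-periodic by \eqref{eq:sum}. The $(a,b)$ entry of \eqref{eq:block} is $\phi_{a-b}$, where $\phi_m:=\frac1k\sum_{i=0}^{k-1}T^i(se^{jm\Omega/k})$. Since $T$ fixes $e^{-j\Omega}$, we have $\phi_{m-k}=e^{-j\Omega}\phi_m$. Thus \eqref{eq:block} has the pseudo-circulant form \eqref{eq:pc}, and its singular values are the $|T^is|$.

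Now take $\mb A=\mb U_0\mb S\mb V_0^H$ from Theorem~\ref{th:complex}, and put $\mb Q_n:=\diag(\mb W_{k_1},\dots,\mb W_{k_R},\mb I_{n-r})$ for $n=M,N$. Then
\[
\mb A=(\mb U_0\mb Q_M^H)\,(\mb Q_M\mb S\mb Q_N^H)\,(\mb V_0\mb Q_N^H)^H.
\]
The outer factors are unitary, and $2\pi$-periodic by \eqref{eq:vectors}. The middle factor consists of a zero block and of one block \eqref{eq:block} for each nonzero orbit of $\mb A^H\mb A$, that is, for each (signed) multiplexed set. All three factors are analytic and $2\pi$-periodic, so they are holomorphic functions of $z=e^{j\Omega}$ on $S^1$.
\end{proof}

\begin{example}
For the matrix of Example~\ref{ex:1} we have $\mb w_2=(1,\zeta)^\top/\sqrt2$. The sums \eqref{eq:vectors} and \eqref{eq:block} delete the odd powers of $\zeta$ and double the even ones, which gives
\[
\mb U(z)=\frac1{\sqrt2}\begin{pmatrix}1&z^{-1}\\-1&z^{-1}\end{pmatrix},\qquad
\mb C(z)=\sqrt2\begin{pmatrix}1&1\\z&1\end{pmatrix},\qquad
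\mb V(z)=\begin{pmatrix}1&0\\0&z^{-1}\end{pmatrix}.
\]
Multiplying out confirms that $\mb A(z)=\mb U(z)\mb C(z)\mb V^P(z)$. \hfill$\triangle$
\end{example}

The pseudo-circulant eigendecomposition of \cite{WPPC18,BN23} follows from the same argument. Indeed, the construction of $\mb V$ in Theorem~\ref{th:complex} uses only that $\mb G$ is analytic, Hermitian and $2\pi$-periodic. It diagonalizes any such $\mb G$ by cycles, and \eqref{eq:vectors}--\eqref{eq:block} then give $\mb G(z)=\mb V(z)\mb C(z)\mb V^P(z)$.

\section{Conclusions}

The pseudo-circulant SVD of a matrix holomorphic on $S^1$ follows from the usual construction of the SVD, carried out one orbit of eigenvalues at a time. Once the eigenvalues are known to be analytic, the only analytic step left is to divide a periodic vector by the trigonometric polynomial \eqref{eq:p} and normalize it. The sign ambiguity comes from replacing this polynomial by a real product of sines, a replacement that the block decomposition does not require.

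\end{document}
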